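# The Row-Sum Threshold for Recovering a Sparse Spatial Weights Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many periods are needed to recover an unknown spatial weights matrix. The model is a spatial autoregressive panel with $n$ units, one relevant exogenous regressor per unit, and i.i.d. sub-Gaussian periods. Each unit has at most $s\ge2$ links, each link has absolute weight at least $\kappa\le 1/(4s)$, and absolute row sums are at most $\rho\ge 1/2$. When regressors and errors are uncorrelated across units, the minimax panel length for exact recovery of the network is of order $\{s+n(\rho-1)_+^2\}\log n/\kappa^2$. For fixed $s$ and $\kappa$, logarithmically many periods therefore suffice up to and including $\rho=1$, however large the spatial multiplier is. No sparsity of the reduced form and no restricted eigenvalue condition is assumed. For every fixed $\rho>1$, order $n\log n$ periods are necessary, even for acyclic networks with two links per unit. The same jump, from $\log n$ for fixed $\rho<1$ to $n\log n$ for fixed $\rho>1$, occurs under unknown cross-sectional correlation, provided the regressor covariance has eigenvalues bounded below and the error covariance has eigenvalues bounded above. For fixed $\rho<1$, linear programming attains the logarithmic order. Our other estimators search over supports.

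**Keywords:** spatial weights matrix; endogeneity; minimax; spatial unit root; dominant units

**JEL classifications:** C23; C31; C55

## 1. Introduction

This article asks how long a panel must be before the spatial weights matrix can be learned from it. Estimating the matrix means selecting among $n(n-1)$ endogenous interaction terms, and many panels have far fewer periods than units. The literature relies on sparsity to close this gap. We show that whether it does so depends on a condition usually treated as a technicality: that the absolute row sums of the matrix do not exceed one.

Spatial autocovariances identify the matrix only partially [2], so much of the literature uses exogenous regressors. Manresa [3] treats spillovers that run through the regressors alone. Ahrens and Bhattacharjee [1] allow simultaneity and use each unit's regressor as an instrument for its outcome in a two-step Lasso. They assume approximate sparsity of both the weights and the reduced form, together with restricted eigenvalue conditions in both steps. Their rates for the spatial model treat $n$ as independent of $T$. They also bound the row sums, but use this bound only for invertibility.

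Later work includes the penalized estimator of Lam and Souza [4], the fixed-$n$ identification theory of de Paula *et al.* [5], and instrumental variable screening [9]. Rose [6], Gautier *et al.* [7] and Chernozhukov *et al.* [8] use one-step estimators that avoid a sparse first stage. Their rates depend on sensitivities or similar identification moduli of the design. To our knowledge, the panel length that is necessary and sufficient under conditions on the network itself has not been determined.

We consider the model of [1] with one regressor per unit,

$$y_{it}=\sum_{j=1}^n w_{ij}y_{jt}+\beta_i x_{it}+e_{it},\qquad i=1,\dots,n;\ t=1,\dots,T. \tag{1.1}$$

Periods are i.i.d. and sub-Gaussian, and the regressors are exogenous and relevant. Each row of $W=(w_{ij})$ has at most $s\ge2$ nonzero entries, each at least $\kappa\le1/(4s)$ in absolute value, and has absolute sum at most $\rho\ge1/2$. When regressors and errors are uncorrelated across units, the shortest panel from which all links can be recovered has length

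$$T^\star\asymp\frac{H\log n}{\kappa^2},\qquad H:=s+n(\rho-1)_+^2 . \tag{1.2}$$

The constants do not depend on $n,s,\kappa$ or $\rho$. This has three consequences in that setting.

1. Approaching the spatial unit root costs nothing. The bound is uniform over $\rho\le1$, although the reduced form may be dense and arbitrarily large, and units may be dominant in the sense of [10].
2. Sparsity is not enough. For any fixed $\rho>1$ and large $n$, the panel must be longer than it is wide. This holds even for networks with spectral radius zero, so normalizing by the spectral radius [11] gives no protection.
3. For fixed $s$, the transition occurs in a window of width $n^{-1/2}$ above $\rho=1$.

The threshold does not depend on uncorrelatedness. For fixed $s$ and $\kappa$, we obtain the orders $\log n$ for fixed $\rho<1$ and $n\log n$ for fixed $\rho>1$ with correlated regressors and weakly dependent errors.

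The study is also related to work on learning graphs without condition number bounds. Misra *et al.* [12] do this for undirected Gaussian models, and Kelner *et al.* [13] give efficient algorithms under a generalized diagonal dominance condition. Hütter and Rigollet [15] study cyclic models with interventions. The closest result is that of Daskalakis *et al.* [14] for acyclic Gaussian models with equal error variances and no instruments. Up to a factor $s$, their sample complexity is $\max(\kappa^{-4},\tau\kappa^{-2})\log n$, where $\tau$ is one plus the largest column sum of squared weights. A dominant unit can make $\tau$ of order $n$ on either side of $\rho=1$, so this quantity does not detect our threshold.

Section 2 states the assumptions and main results. Section 3 constructs the estimators, Section 4 gives the least favourable networks, and Section 5 concludes. Proofs are in the Appendix.

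*Notation.* The $j$th unit vector is $\iota_j$. The vector $a_J$ keeps the entries of $a$ in $J$ and sets the others to zero, $\bar J$ is the complement of $J$, and $a_{-i}=a-a_i\iota_i$. We drop $t$ for a generic period. For linear combinations $f,g$ of regressors and errors, $\langle f,g\rangle=\mathrm E[fg]$ and $\langle f,g\rangle_T=T^{-1}\sum_tf_tg_t$, with norms $\|f\|$ and $\|f\|_T$. Population quantities treat estimated coefficients as fixed. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the constant $L$ of Assumption 2.2.

## 2. The Spatial Autoregressive Model

### 2.1. Assumptions

Let $A=I-W$, $B=\operatorname{diag}(\beta_1,\dots,\beta_n)$ and $\xi=Bx+e$, so that (1.1) reads $Ay=\xi$. The optimal instruments are $y^\star=A^{-1}Bx$. Row $i$ of $W$ is $w_i'$, and its support $N_i$ is the set of neighbours of unit $i$. The covariance matrices of $x$ and $e$ are $\Sigma_x$ and $\Sigma_e$. Throughout,

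$$n\ge16,\qquad 2\le s\le n/2,\qquad 0<\kappa\le \frac1{4s},\qquad \rho\ge\frac12,\qquad L\ge1 .$$

**Assumption 2.1.** *$A$ is invertible and $w_{ii}=0$. For every $i$, $|N_i|\le s$, $\|w_i\|_1\le\rho$, and $|w_{ij}|\ge\kappa$ for $j\in N_i$.*

Weights may have either sign, and column sums are unrestricted. As in [1], the spatial autoregressive coefficient is absorbed into $W$, so $\rho$ corresponds to that coefficient under row-standardization. When $\rho\le1$, a row with $s$ links forces $\kappa\le1/s$. In that range, our restriction on $\kappa$ costs only a constant factor.

**Assumption 2.2.** *(a) The vectors $(x_t,e_t)$ are i.i.d. with mean zero. Every linear combination $f$ of their entries satisfies $\mathrm E\exp(f)\le\exp(L^2\|f\|^2/2)$.*

*(b) $\mathrm E[\exp(\tau e_{it})\mid x_t]\le\exp(L^2\tau^2/2)$ for all $i$ and all real $\tau$.*

*(c) $\lambda_{\min}(\Sigma_x)\ge L^{-2}$, $\|x_i\|\le L$ and $L^{-1}\le|\beta_i|\le L$ for all $i$.*

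Part (b) implies $\mathrm E[e_t\mid x_t]=0$ and $\|e_i\|\le L$. Unit fixed effects can be removed by differencing disjoint pairs of periods and dividing by $\sqrt2$. This halves $T$ and preserves the assumption.

**Definition 1.** *A design consists of $B$ and a law of $(x_t,e_t)$ satisfying Assumption 2.2. For a class $\mathcal P$ of designs, $T^\star(\mathcal P)$ is the smallest $T$ for which some estimator returns $(N_1,\dots,N_n)$ with probability at least $2/3$, for every design in $\mathcal P$ and every $W$ satisfying Assumption 2.1. The estimator may use $s,\kappa,\rho$ and $L$.*

### 2.2. Row Sums and Instrument Strength

Changing the weights of one equation by $\delta$ changes its residual by $\delta'y=u'\xi$, where $\delta=A'u$. The vector $u$ is usually dense. The next lemma says that when $\rho\le1$, it cannot be small on the support of $\delta$.

**Lemma 1.** *Suppose Assumptions 2.1 and 2.2 hold. For every $u\in\mathbb R^n$ and every set $J$, the vector $\delta=A'u$ satisfies*

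$$\|\delta_J\|_1-\|\delta_{\bar J}\|_1\le2\|u_J\|_1+(\rho-1)\|u\|_1. \tag{2.1}$$

*Consequently, every $\delta$ with at most $3s$ nonzero entries satisfies*

$$\|\delta\|_1\le4L^2\sqrt H\,\|\delta'y^\star\|\le4L^2\sqrt H\,\|\delta'y\|. \tag{2.2}$$

The inequality is in the spirit of classical diagonal dominance arguments [16,17], and has the form of a null space property [18]. Its last term changes sign at $\rho=1$, which is the source of the threshold.

The lemma does not imply the restricted eigenvalue condition of [1], which can fail. Let $B=\Sigma_x=I$, and let a hub have $m$ followers, each placing weight $\rho$ on it. Let $\delta$ equal $1$ at the hub and $-1/(\rho m)$ at each follower. Then $\|\delta'y^\star\|^2=1/(\rho^2m)$, while the $\ell_1$ mass of $\delta$ off the hub is only $1/\rho$. For a further unit whose only neighbour is the hub, the restricted eigenvalue of the optimal instruments thus vanishes as $m$ grows, for any cone constant of at least $1/\rho$. The tuning used in [1] gives a cone constant of at least 21.

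### 2.3. Minimax Panel Length

**Theorem 1.** *Let $\mathcal P$ consist of all designs in which $\Sigma_x$ and $\Sigma_e$ are diagonal. Then*

$$\frac{H\log n}{608\,\kappa^2}\le T^\star(\mathcal P)\le\frac{CH\log n}{\kappa^2},\qquad H=s+n(\rho-1)_+^2 .$$

**Theorem 2.** *(a) Let $\mathcal P$ consist of all designs with $\lambda_{\max}(\Sigma_e)\le L^2$. Fix $s,\kappa,L$ and $\rho\neq1$. As $n\to\infty$,*

$$T^\star(\mathcal P)\asymp\begin{cases}\log n&\text{if }\rho<1,\\ n\log n&\text{if }\rho>1,\end{cases}$$

*with constants depending on the fixed parameters. For $\rho<1$, the bound on $\Sigma_e$ can be dropped.*

*(b) Let $\mathcal P$ consist of all designs with diagonal $\Sigma_x$ and unrestricted $\Sigma_e$. If $s\le\log n$ and $\rho\le1+\kappa/(18L^3\sqrt n)$, then $T^\star(\mathcal P)\asymp s\log n/\kappa^2$, with constants depending only on $L$.*

All the lower bounds follow from Proposition 4(a). The upper bound in Theorem 1 is Proposition 1. The upper bounds in Theorem 2(a) are Propositions 3 and 2(b), and the one in Theorem 2(b) is Proposition 2(a).

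## 3. Estimation

### 3.1. Reverse Regression

If $\Sigma_x$ and $\Sigma_e$ are diagonal, then $x_i$ is correlated with $\xi_i=y_i-w_i'y$ and with no other $\xi_k$. The population regression of $x_i$ on all outcomes therefore has coefficients proportional to row $i$ of $A$. This regression is sparse and has no endogeneity problem.

For $S\not\ni i$, let $V_S$ be the span of $y_i$ and $(y_j)_{j\in S}$, and let $\hat P_S$ be the sample least squares projection on $V_S$. Define

$$\hat N_i\in\arg\min_{|S|\le s}\ \|x_i-\hat P_Sx_i\|_T^2+\lambda|S|,\qquad \lambda=\frac{C_1\log n}{T}. \tag{3.1}$$

If $\hat a$ is the coefficient vector of the selected regression, set $\hat w_i=-\hat a_{-i}/\hat a_i$. This is neighbourhood regression [19] by subset selection [20], applied to the regressor instead of the outcome. It takes at most of order $n^{s+1}$ regressions and does not use $\kappa$ or $\rho$.

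**Proposition 1.** *Suppose Assumptions 2.1 and 2.2 hold and $\Sigma_x,\Sigma_e$ are diagonal. There are $C_1$ and $C$ such that, if $T\ge CH\log n/\kappa^2$, then with probability at least $1-1/n$, for all $i$,*

$$\hat N_i=N_i\qquad\text{and}\qquad\|\hat w_i-w_i\|_1\le C(1+\rho)\sqrt{\frac{H(s+\log n)}{T}} .$$

If the absolute column sums of $W$ are at most $D$, the conclusion $\hat N_i=N_i$ also holds with $H$ replaced by $(1+\rho)(1+D)$; see Appendix A.3. So for bounded $\rho$, the hard side of the threshold requires dominant units.

### 3.2. Support Tests

With correlated errors, reverse regression is no longer sparse, and we test candidate equations directly. The procedure combines Anderson–Rubin statistics [21] with testing against enlarged supports, as in [12].

Let $z_1,\dots,z_n$ be linear combinations of the entries of $x$. For $J\not\ni i$, let $Z_J$ be the span of $x_i$, $z_i$ and $(z_j)_{j\in J}$, and let $\hat Q_J$ be the sample projection on $Z_J$. Put

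$$\theta_d=C_2\sqrt{(s+d\log n)/T}.$$

A candidate for equation $i$ is a pair $(v,b)$ such that $S=\operatorname{supp}(v)$ excludes $i$, $|S|\le s$, and $|v_j|\ge\kappa$ on $S$. We accept it if its residual $r=y_i-v'y-bx_i$ satisfies

$$\|r\|_T\le2L,\qquad \|\hat Q_Jr\|_T\le2L\,\theta_{1+|J\setminus S|}\quad\text{for all }J\supseteq S\text{ with }i\notin J,\ |J\setminus S|\le s. \tag{3.2}$$

The estimate $\hat N_i$ is the support of any accepted candidate, or the empty set if there is none.

**Proposition 2.** *Suppose Assumptions 2.1 and 2.2 hold. For suitable $C_2$ and $C$, we have $\hat N_i=N_i$ for all $i$ with probability at least $1-1/n$ in each of the following cases.*

*(a) $\Sigma_x$ is diagonal or known, $z=\Sigma_x^{-1}x$, $\rho\le1+\kappa/(18L^3\sqrt n)$, and $T\ge Cs(s+\log n)/\kappa^2$.*

*(b) The instruments are the OLS fitted values of $y$ on $x$, with coefficients estimated on half of the sample. The test (3.2) uses the other half, and*

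$$T\ge Cn\{\lambda_{\max}(\Sigma_e)+(1+\rho)^4(s+\log n)/\kappa^2\}.$$

For diagonal $\Sigma_x$, taking $z=x$ gives the same spaces $Z_J$, so the variances need not be known. The sample split in (b) follows [22].

### 3.3. Linear Programming

Below the threshold, the network can be recovered in polynomial time under Assumption 2.2 alone. Let $\hat\Sigma=T^{-1}\sum_tx_tx_t'$. Following Javanmard and Montanari [23], let column $j$ of $\hat\Theta$ minimize $a'\hat\Sigma a$ subject to $\|\hat\Sigma a-\iota_j\|_\infty\le C_3\sqrt{\log n/T}$. Put

$$\hat\Pi=T^{-1}\sum_ty_tx_t'\hat\Theta,\qquad \mu=C_4\sqrt{\log n/T}.$$

For all $i$ and $j$, define

$$\phi_{ij}=\min\Big\{\|v_{-j}\|_1:\ v_i=0,\ \ \max_{k\ne i}\big|(\iota_i-v)'\hat\Pi\iota_k\big|\le\mu\Big\}. \tag{3.3}$$

For $j=i$, this is a Dantzig selector [24] with instruments, as in [7,8]. We use the optimal values rather than the minimizers. The difference $\phi_{ii}-\phi_{ij}$ is the saving from leaving link $j$ unpenalized.

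**Proposition 3.** *Suppose Assumptions 2.1 and 2.2 hold with $\rho<1$. For suitable $C_3,C_4$ and $C$, if $T\ge Cs^2\log n/(1-\rho)^2$, then with probability at least $1-1/n$,*

$$\max_{i,j}\big|\phi_{ii}-\phi_{ij}-|w_{ij}|\big|\le Cs\sqrt{\log n/T}.$$

*In particular, thresholding $\phi_{ii}-\phi_{ij}$ at $\kappa/2$ recovers the network if also $T>4C^2s^2\log n/\kappa^2$.*

## 4. Least Favourable Networks

**Proposition 4.** *Let $B=I$ and let $(x_t,e_t)$ be standard normal, and suppose the estimator knows this.*

*(a) Recovering every nonnegative acyclic $W$ satisfying Assumption 2.1, with probability at least $2/3$, requires $T\ge H\log n/(608\kappa^2)$.*

*(b) Let $s\ge3$ and $\rho\ge1+\kappa$. Consider the nonnegative $W$ satisfying Assumption 2.1 for which every outcome has standard deviation at most $12+4/\{\sqrt n(\rho-1)\}$. Recovering all of them with probability at least $2/3$ requires $T\ge n(\rho-1)^2\log n/(20\kappa^2)$.*

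We use three specifications. Each has a *core* of at most $n/2$ units, including a hub labelled $0$. The remaining units are *observers*, which respond to the core and affect nobody. All observers use a row $v^0$ with no link to the hub, except one, which uses a row $v^1$ with such a link. The difficulty of finding that observer is governed by

$$\nu=\|(v^1-v^0)'y\|^2 .$$

Here the $\xi_k$ are independent with variance 2.

### 4.1. Specification 1

The core consists of the hub, with $y_0=\xi_0$, and $s-1$ followers, with $y_k=y_0/2+\xi_k$. The row $v^1$ puts weight $\kappa$ on all $s$ core units. The row $v^0$ puts weight $\kappa+2\kappa/(s-1)$ on each follower. Both row sums are at most $(s+1)\kappa\le1/2$, and

$$(v^1-v^0)'y=-\frac{2\kappa}{s-1}\sum_{k=1}^{s-1}\xi_k,\qquad \nu\le\frac{16\kappa^2}{s}. \tag{4.1}$$

An observer can imitate the hub by averaging its followers, but sparsity limits the average to $s$ terms.

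### 4.2. Specification 2

When $\rho>1$, the network can do the averaging itself and amplify the result, so that fresh shocks do not obscure it. Let $p=\lceil1/\log_2\rho\rceil$ and $\gamma=2^{1/p}\le\rho$. The core consists of the hub, with $y_0=\xi_0$, and a complete binary tree with $M$ leaves.

- Each leaf is one unit, with outcome $\rho y_0+\xi_k$. This outcome is the output of the leaf.
- Each internal vertex is a chain of $p+1$ units. The first puts weight $1/2$ on the output of each child. Each later unit puts weight $\gamma$ on its predecessor. The last outcome is the output of the vertex.

Since $\gamma^p=2$, the output of an internal vertex is the sum of its children's outputs plus the shocks of its own chain, with coefficients in $[1,2]$. The output of the root is therefore

$$y_a=M\rho\,y_0+\sum_{k\in\text{tree}}c_k\xi_k,\qquad1\le c_k\le2 .$$

Take $v^1=\kappa\iota_0+\kappa\iota_a$ and $v^0=\kappa\{1+1/(M\rho)\}\iota_a$. Then

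$$(v^1-v^0)'y=-\frac{\kappa}{M\rho}\sum_{k\in\text{tree}}c_k\xi_k. \tag{4.2}$$

This network is acyclic and has at most two links per unit. All weights are at least $\kappa$, and all row sums are at most $\rho$.

### 4.3. Specification 3

Some outcomes in Specification 2 have large variance. The last specification shows that this is not essential, at the cost of allowing feedback.

Index $M=3\cdot2^{q-1}$ units by the words of length $q$ in three letters with no two adjacent letters equal. Let $P$ be the transition matrix that deletes the first letter and appends one of the two admissible letters with equal probability. This is the random walk on a Kautz graph. It is doubly stochastic and has zero diagonal. For a fixed word $k_0$, set

$$y_k=\sum_lP_{kl}y_l+(\rho-1)y_0+\xi_k,\qquad y_0=y_{k_0}+\xi_0 .$$

Averaging over the words gives

$$y_0=-\frac{1}{M(\rho-1)}\sum_{k\neq0}\xi_k. \tag{4.3}$$

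Feedback thus holds the hub almost constant. We take $v^0=0$ and $v^1=\kappa\iota_0$.

## 5. Conclusions

With one relevant exogenous regressor per unit and i.i.d. sub-Gaussian periods, the row-sum bound separates two regimes for sparse networks whose links are bounded away from zero. Below it, logarithmically many periods suffice. Above it, the worst case needs more periods than units. For regressors and errors that are uncorrelated across units, (1.2) describes the whole transition up to constants. The row-sum condition should therefore be regarded as an identifying assumption for short panels, alongside sparsity.

Three questions remain open. First, we have not determined the panel length at $\rho=1$ when the regressors have an unknown non-diagonal covariance matrix. Second, with correlated errors our bounds do not match when $\rho$ tends to one from above more slowly than Theorem 2(b) allows. Third, the estimators that are uniform over $\rho\le1$ run in polynomial time only for bounded $s$.

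## A. Appendix

Write $\varepsilon=(\rho-1)_+$.

### A.1. Proof of Lemma 1

Let $g=W'u$. Then $\delta=u-g$ and $\|g\|_1\le\rho\|u\|_1$. The triangle inequality gives

$$\|\delta_J\|_1\le\|u_J\|_1+\|g_J\|_1,\qquad\|\delta_{\bar J}\|_1\ge\|u_{\bar J}\|_1-\|g_{\bar J}\|_1 .$$

Subtracting yields (2.1). If $J=\operatorname{supp}(\delta)$ has at most $3s$ elements, then (2.1) and the Cauchy–Schwarz inequality give

$$\|\delta\|_1\le(2\sqrt{3s}+\varepsilon\sqrt n)\|u\|_2\le\sqrt{13H}\,\|u\|_2 .$$

Since $x$ and $e$ are uncorrelated,

$$\|\delta'y\|\ge\|\delta'y^\star\|=\|u'Bx\|\ge L^{-2}\|u\|_2. \tag{A.1}$$

This proves (2.2). ∎

### A.2. Concentration

Let $V$ be a space of linear combinations of the entries of $(x,e)$. Call $V$ *$\theta$-accurate* if

$$|\langle f,g\rangle_T-\langle f,g\rangle|\le\theta\|f\|\|g\|\qquad\text{for all }f,g\in V.$$

We use the following standard bound, obtained by applying [25, Theorem 5.39 and Remark 5.40] to an orthonormal basis of $V$. Under Assumption 2.2(a), if $V$ is nonrandom, $\dim V\le k$ and $T\ge k+\tau$, then

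$$V\text{ is }C\sqrt{(k+\tau)/T}\text{-accurate with probability at least }1-2e^{-\tau}. \tag{A.2}$$

If $V$ is $\theta$-accurate with $\theta\le1/2$, then $\frac12\|f\|^2\le\|f\|_T^2\le\frac32\|f\|^2$ on $V$. If also $g\in V$ is orthogonal in the population to a subspace $V_0\subseteq V$, its sample projection on $V_0$ has sample norm

$$\sup_{0\ne f\in V_0}\frac{\langle g,f\rangle_T}{\|f\|_T}\le2\theta\|g\|. \tag{A.3}$$

**Lemma 2.** *For each unit $i$ and each $S\not\ni i$ with $|S|\le2s$ and $d:=|S\triangle N_i|\ge1$, let at most three nonrandom spaces of dimension at most $8s$ be given. Suppose $T\ge Cs\log n$. With probability at least $1-7/n^2$, every such space $V$ is $\theta$-accurate with*

$$\theta=C'\sqrt{(\dim V+d\log n)/T}\le1/2,$$

*where $C'$ depends only on $L$.*

*Proof.* We have $d\le3s$, and for each $i$ at most $n^d$ sets are at distance $d$ from $N_i$. Apply (A.2) with $\tau=4d\log n$. The failure probability is at most $6n\sum_{d\ge1}n^{-3d}\le7/n^2$. ∎

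### A.3. Proof of Proposition 1

*Setting.* Fix $i$ and write $N=N_i$. Define

$$c_i=\beta_i\|x_i\|^2/\|\xi_i\|^2,\qquad f=c_i\xi_i\in V_N,\qquad\eta=x_i-f .$$

Assumption 2.2 gives $|c_i|\ge c$ and $\|\eta\|\le L$. Since both covariance matrices are diagonal, $\eta$ is orthogonal to every $\xi_k$, and hence to every $y_k$.

For $S\ne N$, put $U=S\cup N$, $m=|N\setminus S|$, $m'=|S\setminus N|$ and $d=m+m'$. For $R\in\{S,N\}$, let $D_R$ be the population orthogonal complement of $V_R$ in $V_U$. Its dimension is at most $d$.

Apply Lemma 2 to $V_U+\mathbb R\eta$, $D_S+\mathbb R\eta$ and $D_N+\mathbb R\eta$. The first space is $\theta$-accurate and the other two are $\vartheta$-accurate, where

$$\theta=C\sqrt{(s+d\log n)/T},\qquad\vartheta=C\sqrt{d\log n/T}.$$

The hypothesis and $\kappa\le1/(4s)$ imply $T\ge s^2$ and $T\ge d\log n$. Hence $\theta^2\le C\vartheta$.

*Noise bound.* Let $h=(\hat P_U-\hat P_R)\eta$. It lies in $V_U$ and is orthogonal in the sample to $V_R$. Thus $h=g-\hat P_Rg$ for some $g\in D_R$, and $\|g\|\le\|h\|\le\sqrt2\|h\|_T$. By (A.3),

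$$\|h\|_T^2=\langle\eta,h\rangle_T=\langle\eta,g\rangle_T-\langle\hat P_R\eta,\hat P_Rg\rangle_T\le(\vartheta+4\theta^2)\|\eta\|\|g\| .$$

It follows that, for a constant $C_0$ depending only on $L$,

$$\|(\hat P_U-\hat P_R)\eta\|_T^2\le C_0\,d\log n/T,\qquad R\in\{S,N\}. \tag{A.4}$$

*Signal bound.* Let $|S|\le s$ and write $f-\hat P_Sf=\delta'y$. The vector $\delta$ has at most $2s+1$ nonzero entries, and $\delta_j=-c_iw_{ij}$ for $j\in N\setminus S$. By (2.2),

$$\|f-\hat P_Sf\|_T^2\ge\tfrac12\|\delta'y\|^2\ge c\,m^2\kappa^2/H\ge c\,m\kappa^2/H. \tag{A.5}$$

*Selection.* The mean squared residual of $S$ minus that of $N$ equals

$$\|f-\hat P_Sf+(\hat P_U-\hat P_S)\eta\|_T^2-\|(\hat P_U-\hat P_N)\eta\|_T^2 .$$

Use $\|a+b\|_T^2\ge\frac12\|a\|_T^2-\|b\|_T^2$, (A.4) and (A.5), and choose $C_1=4C_0$. The criterion (3.1) at $S$ then exceeds its value at $N$ by at least

$$m\Big(\frac{c\kappa^2}{H}-\frac{6C_0\log n}{T}\Big)+m'\,\frac{2C_0\log n}{T}.$$

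This is positive for every $S\neq N$ when $C$ is large enough. Hence $\hat N_i=N_i$.

*Weights.* The coefficient vector of $f$ is $a=c_i(\iota_i-w_i)$, and $(\hat a-a)'y=\hat P_N\eta$. The space $V_N+\mathbb R\eta$ lies in one of the spaces above with $d=1$. So (A.3) and (2.2) give

$$\|\hat a-a\|_1\le C\sqrt{H(s+\log n)/T}.$$

For a large enough constant in the hypothesis, this is at most $|c_i|/2$. Therefore $|\hat a_i|\ge|c_i|/2$ and

$$\|\hat w_i-w_i\|_1=\frac{\|(\hat a-a)_{-i}+(\hat a_i-c_i)w_i\|_1}{|\hat a_i|}\le\frac{2(1+\rho)}{|c_i|}\|\hat a-a\|_1 .$$

*Bounded column sums.* If the column sums are at most $D$, the squared spectral norm of $A$ is at most $(1+\rho)(1+D)$. By (A.1), $\|\delta'y\|^2\ge c\|\delta\|_2^2/\{(1+\rho)(1+D)\}$. Since $\|\delta\|_2^2\ge c\,m\kappa^2$, the final bound in (A.5) holds with $(1+\rho)(1+D)$ in place of $H$. The selection argument is unchanged. ∎

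### A.4. Proof of Proposition 2

In case (b), we condition on the first half of the sample, so that $z$ has nonrandom coefficients. Replacing $T$ by the length of a half changes only constants.

Apply Lemma 2 to the span of $x_i$ and all $y_j,z_j$ with $j\in S\cup N_i\cup\{i\}$. Choose $C_2$ so that this space is $\theta_d$-accurate. The hypotheses ensure $\theta_d\le1/2$.

*The true equation is accepted.* Its residual $e_i$ belongs to all these spaces and is orthogonal to every $Z_J$. So (3.2) follows from (A.3), with $S=J$ when $J\ne N_i$ and with any $S$ at distance one when $J=N_i$.

*Consequences of a false acceptance.* Suppose an accepted candidate has support $S\ne N_i$. Put

$$J=S\cup N_i,\qquad d=|S\triangle N_i|,\qquad\delta=w_i-v=A'u .$$

Then $\delta$ is supported in $J$ and $\|\delta\|_1\ge d\kappa$. Accuracy and (3.2) give $\|r\|\le3L$. Since $\theta_{1+|J\setminus S|}\le2\theta_d$, they also give

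$$|\langle r,g\rangle|\le\|\hat Q_Jr\|_T\|g\|_T+\theta_d\|r\|\|g\|\le8L\theta_d\|g\|\qquad\text{for all }g\in Z_J. \tag{A.6}$$

We have $r=e_i+u'\xi+(\beta_i-b)x_i$. Its population projection on the regressors is therefore $r^\star=u_{-i}'Bx+\alpha x_i$ for some scalar $\alpha$, and

$$\|u_{-i}\|_2\le L^2\|r^\star\|\le3L^3. \tag{A.7}$$

Because $\delta_i=0$, we have $u_i=\sum_{k\ne i}w_{ki}u_k$. Hence

$$\|u\|_1\le(1+\rho)\|u_{-i}\|_1\le(1+\rho)\sqrt n\,\|u_{-i}\|_2. \tag{A.8}$$

*Case (a).* Take $g=\sum_{j\in J}\beta_ju_jz_j$. Since $\langle x_k,z_j\rangle=\mathbf 1\{k=j\}$,

$$\langle r,g\rangle=\|Bu_J\|_2^2,\qquad\|g\|\le L\|Bu_J\|_2 .$$

Thus (A.6) gives $\|u_J\|_2\le8L^3\theta_d$. By (A.7), (A.8) and the bound on $\rho$, we have $\varepsilon\|u\|_1\le9L^3\varepsilon\sqrt n\le\kappa/2$. Lemma 1 now yields

$$d\kappa\le16L^3\sqrt{2s}\,\theta_d+\kappa/2 .$$

This implies $\kappa^2\le Cs(s+\log n)/T$, which contradicts the hypothesis when its constant is large enough.

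*Case (b).* By linearity of OLS, $Az=Bx+\hat e$, where $\hat e_k$ is the first-half sample projection of $e_k$ on the regressors. Apply (A.2) on the first half to the span of all entries of $(x,e)$, with $\tau=n$. By (A.3), with probability at least $1-2e^{-n}$,

$$\|a'\hat e\|\le C\sqrt{n\lambda_{\max}(\Sigma_e)/T}\,\|a\|_2\le\frac{\|a\|_2}{2L^2}\qquad\text{for all }a\in\mathbb R^n .$$

Take

$$g=r^\star+u_{-i}'\hat e=u_{-i}'Az+\alpha x_i .$$

The vector $A'u_{-i}=\delta-u_i(\iota_i-w_i)$ is supported in $J\cup\{i\}$, so $g\in Z_J$. By (A.7), $\|g-r^\star\|\le\|r^\star\|/2$. Consequently,

$$\langle r,g\rangle=\langle r^\star,g\rangle\ge\tfrac12\|r^\star\|^2,\qquad\|g\|\le\tfrac32\|r^\star\| .$$

Now (A.6) gives $\|r^\star\|\le24L\theta_d$. Combining this with (A.7) and (A.8),

$$d\kappa\le\|\delta\|_1\le(1+\rho)\|u\|_1\le24L^3(1+\rho)^2\sqrt n\,\theta_d .$$

This again contradicts the hypothesis. The total failure probability is at most $7/n^2+2e^{-n}\le1/n$. ∎

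### A.5. Proof of Proposition 3

*Reduced form.* Apply (A.2) with $\tau=4\log n$ to the span of $x_k$ and $\iota_j'\Sigma_x^{-1}x$, for all $j$ and $k$. For suitable $C_3$, with probability at least $1-2/n^2$, each $\Sigma_x^{-1}\iota_j$ is feasible in the program for column $j$ of $\hat\Theta$ and has objective at most $2L^2$. This event depends only on the regressors.

On this event, conditionally on the regressors, each entry of $T^{-1}\sum_te_tx_t'\hat\Theta$ is sub-Gaussian with variance proxy $2L^4/T$, by Assumption 2.2(b). All entries are then at most $4L^2\sqrt{\log n/T}$ in absolute value, except with probability $2/n^2$. Since

$$A\hat\Pi=B\hat\Sigma\hat\Theta+T^{-1}\sum_te_tx_t'\hat\Theta,$$

the choice $C_4=LC_3+4L^2$ gives

$$A\hat\Pi=B+R,\qquad\max_{j,k}|R_{jk}|\le\mu .$$

In particular, $w_i$ is feasible in (3.3).

*Optimal values.* Let $v$ attain $\phi_{ij}$. Put $\delta=w_i-v=A'u$ and $J=(N_i\cup\{j\})\setminus\{i\}$, so that $|J|\le2s$. Feasibility of $w_i$, the triangle inequality and Lemma 1 give

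$$0\le\|w_i\|_1-|w_{ij}|-\phi_{ij}\le\|\delta_J\|_1-\|\delta_{\bar J}\|_1\le2\|u_J\|_1-(1-\rho)\|u\|_1. \tag{A.9}$$

Both $v$ and $w_i$ are feasible, so entry $k\ne i$ of $\delta'\hat\Pi=u'(B+R)$ is at most $2\mu$ in absolute value. Hence $|u_k|\le L\mu(2+\|u\|_1)$ for $k\ne i$, and

$$2\|u_J\|_1\le4sL\mu(2+\|u\|_1).$$

The hypothesis ensures $8sL\mu\le1-\rho$. Then (A.9) gives $\|u\|_1\le1+\|u\|_1/2$, so $\|u\|_1\le2$. Therefore

$$0\le\|w_i\|_1-|w_{ij}|-\phi_{ij}\le16sL\mu\qquad\text{for all }i,j .$$

Comparing this with the case $j=i$, where $w_{ii}=0$, completes the proof. ∎

### A.6. Proof of Proposition 4

*Reduction.* There are $m\ge n/2\ge8$ observers. Let $\mathbb P_0$ be the law of the panel when all of them use $v^0$. Let $\mathbb P_k$ be the law when only observer $k$ uses $v^1$. Given the regressors and the core outcomes, the observer outcomes are independent normal variables with variance one. Thus $\mathrm{KL}(\mathbb P_k\,\|\,\mathbb P_0)=T\nu/2$.

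By Fano's inequality [26], the average probability of identifying $k$ is at most $(T\nu/2+\log2)/\log m$. Recovering the network identifies $k$. Success with probability $2/3$ therefore requires

$$\frac{T\nu}2\ge\frac23\log m-\log2\ge\frac13\log m\ge\frac14\log n,\qquad\text{that is,}\qquad T\ge\frac{\log n}{2\nu}. \tag{A.10}$$

*Part (a).* Specification 1 and (4.1) give $T\ge s\log n/(32\kappa^2)$. This suffices if $\rho\le1$, so let $\rho>1$.

We first note that $p\le\rho/\varepsilon$. For $\rho\le2$, this follows from $\log_2\rho\ge\rho-1$. For $\rho\ge2$, we have $p=1$.

If $n<6p$, then $\varepsilon<6/(n-6)$, so $n\varepsilon^2<6\le3s$. In that case $H\le4s$, and the first bound again suffices.

Otherwise, let $M$ be the largest power of two with $3Mp\le n/2$. Then $M>n/(12p)$. The core of Specification 2 has

$$1+M+(M-1)(p+1)\le3Mp$$

units. By (4.2),

$$\nu\le\frac{\kappa^2}{M^2\rho^2}\cdot8\cdot3Mp\le\frac{288\,\kappa^2p^2}{n\rho^2}\le\frac{288\,\kappa^2}{n\varepsilon^2}.$$

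Hence $T\ge n\varepsilon^2\log n/(576\kappa^2)$. The larger of $s/32$ and $n\varepsilon^2/576$ is at least $H/608$, which proves (a).

*Part (b).* In Specification 3, choose $q$ as large as possible subject to $M+1\le n/2$. Then $M\ge n/5$. Every row has at most three links, all of weight at least $\kappa$, and every row sum is at most $\rho$.

Let $\bar P$ be the $M\times M$ matrix with all entries $1/M$. We claim that every row of $P^l-\bar P$ has Euclidean norm at most $2^{-l/2}$.

- For $l\le q$, each row of $P^l$ is uniform on $2^l$ words. It has norm $2^{-l/2}$, and centring does not increase the norm.
- For $l>q$, the first letter of the word has made $l-q+1$ steps of the random walk on a triangle. Its law is thus within $2^{-(l-q+1)}$ of uniform in Euclidean norm. Given that letter, the word is uniform on $2^{q-1}$ possibilities. The norm is therefore at most $2^{-(l-q+1)-(q-1)/2}\le2^{-l/2}$.

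Centring the equations for the words shows that the deviations of their outcomes from their average are

$$\tilde y=\sum_{l\ge0}(P^l-\bar P)\xi,$$

where $\xi$ is restricted to the words. Hence $\|\tilde y_k\|\le\sqrt2/(1-2^{-1/2})\le5$. Together with (4.3) and

$$y_k=\tilde y_k-\tilde y_{k_0}+y_0-\xi_0,$$

this determines the core outcomes uniquely, so $A$ is invertible.

By (4.3), $\|y_0\|^2=2/(M\varepsilon^2)\le10/(n\varepsilon^2)$. Every outcome therefore has standard deviation at most $12+4/(\varepsilon\sqrt n)$. Finally, $\nu=\kappa^2\|y_0\|^2\le10\kappa^2/(n\varepsilon^2)$, and (A.10) gives the claim. ∎
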